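# Least-Squares Cross-Validation for the Pair Correlation Function: An Oracle Inequality under Eighth-Order Cumulant Conditions, and Failure at Order Seven

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guan (2007) proposed a least-squares cross-validation criterion for kernel estimators of the pair correlation function and studied its expectation at a fixed bandwidth. We study the bandwidth that the criterion selects as the window grows. We assume a compactly supported Lipschitz kernel and cumulant densities that are summable up to order eight. The intensity is bounded above and below, and is known or fitted at the parametric rate in a log-linear model. We prove an oracle inequality with leading constant one over all bandwidths in $(0,H]$, without any smoothness of the pair correlation function. If the smoothing bias does not degenerate, the selected bandwidth is asymptotically optimal. If the function is also twice continuously differentiable, the excess integrated squared error is $O_P(1/|D|)$, where $|D|$ is the area of the window. These results cover the planar estimator and, on lags bounded away from zero, the isotropic one. Order eight cannot be lowered: for the planar estimator, we construct a process that meets the conditions up to order seven and for which cross-validation is inconsistent.

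KEY WORDS: Asymptotic Optimality, Bandwidth Selection, Cumulants, Least-Squares Cross-Validation, Pair Correlation Function.

# 1. INTRODUCTION

Let $N$ be a simple point process in the plane, observed in a bounded window $D$ of area $|D|$. Write $\lambda$ for its intensity and $\lambda_j$ for its product density of order $j$. We suppose that $N$ is second-order intensity reweighted stationary (Møller and Waagepetersen 2004), so that

$$\lambda_2(x,y)=\lambda(x)\lambda(y)g(x-y).$$

The function $g$ is the pair correlation function (PCF). Put $\gamma(u)=|D\cap(D+u)|$, and let $\hat\lambda$ be the intensity or an estimate of it. The usual kernel estimators of $g$ are

$$\hat g_h(u)=\sum_{x\ne y\in N\cap D}\frac{K_h(u,x-y)}{\gamma(x-y)\hat\lambda(x)\hat\lambda(y)},\tag{1}$$

where $k$ is a kernel on $\mathbb R^q$ and

$$K_h(u,u')=\frac{k\{(u-u')/h\}}{h^2}\quad(q=2),\qquad K_h(u,u')=\frac{k\{(|u|-|u'|)/h\}}{2\pi h|u'|}\quad(q=1).\tag{2}$$

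We call these the planar and the isotropic estimator.

Guan (2007) chose $h$ by leave-pair-out least-squares cross-validation (LSCV). Under conditions on cumulants up to order four, he showed that for fixed $h$ the expected criterion and the mean integrated squared error differ by a constant plus $o(1)$. The smallest error itself tends to zero, and the selected bandwidth is random. His theorem therefore leaves open whether that bandwidth is a good one.

Jalilian and Waagepetersen (2018) gave a faster, asymptotically equivalent criterion. Heinrich and Klein (2011) and Biscio and Lavancier (2016) obtained central limit theorems for the integrated squared error, for stationary Brillinger-mixing processes and deterministic bandwidths. Florakis *et al.* (2026) use LSCV in their experiments, but their limit theory also assumes deterministic tuning. Guarantees for data-driven tuning exist for related targets, such as the structure factor (Mastrilli 2025) and the peak of a cross-PCF (Shiotani *et al.* 2026). For probability densities, the optimality of LSCV is due to Hall (1983) and Stone (1984), its rate to Hall and Marron (1987), and an extension to mixing sequences to Hart and Vieu (1990). We know of no earlier proof that the cross-validated PCF estimator is even consistent.

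This article proves analogues for the PCF of Stone's theorem (Theorem 1) and of the Hall–Marron rate bounds (Theorem 2). Both use cumulant conditions up to order eight and no mixing coefficients, and optimality requires a nondegenerate bias. Theorem 3 shows that some strengthening of Guan's assumptions is unavoidable, since conditions up to order seven do not even give consistency.

# 2. LEAST-SQUARES CROSS-VALIDATION

Fix a largest lag $r$ and a largest bandwidth $H$. For $q=2$ let $\Lambda=\{u:|u|\le r\}$. For $q=1$ assume that $g$ is radial and let $\Lambda=\{u:r_0\le|u|\le r\}$, where $H<r_0<r$. Small lags are excluded in this case because the isotropic estimator can have infinite variance there (see Baddeley *et al.* 2025). Throughout, $\int_\Lambda g>0$, and $k$ is a Lipschitz, radially symmetric probability density that vanishes outside the unit ball. The Epanechnikov kernel is an example.

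On the window $D=D_n$, Guan's criterion is

$$M_n(h)=\int_\Lambda\hat g_h^2-2\sum_{\substack{x\ne y\in N\cap D\\ x-y\in\Lambda}}\frac{\hat g_h^{-(x,y)}(x-y)}{\gamma(x-y)\hat\lambda(x)\hat\lambda(y)},\tag{3}$$

where $\hat g_h^{-(x,y)}$ omits from (1) every term involving $x$ or $y$. Let $\hat h$ minimize $M_n$ over $(0,H]$. Our results also hold for the cheaper criterion that omits only the terms $(x,y)$ and $(y,x)$.

Write $a=|D_n|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$. For the windows we assume

$$a\to\infty,\qquad \gamma(u)\ge ca\quad\text{for }|u|\le r+H.\tag{4}$$

Large dilations of a bounded set with nonempty interior qualify. For the intensity we assume

$$c\le\lambda\le C,\qquad\hat\lambda(x)=\lambda(x)\exp\{\hat\delta^{\mathsf T}z(x)\},\qquad\hat\delta=O_P(a^{-1/2}),\tag{5}$$

where $z$ is a bounded nonrandom vector of covariates. This covers a known intensity ($\hat\delta=0$), and a constant or log-linear intensity fitted to the same data (Waagepetersen 2007).

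Define the normalized factorial cumulant densities $C_j$ by

$$\lambda_j(x_1,\dots,x_j)=\prod_{i=1}^j\lambda(x_i)\sum_\pi\prod_{B\in\pi}C_{|B|}(x_i:i\in B),$$

where $\pi$ runs over the partitions of $\{1,\dots,j\}$. Thus $C_1=1$ and $C_2(x,y)=g(x-y)-1$. For $i_1,\dots,i_j\in\mathbb Z^2$, let $c_j(i_1,\dots,i_j)$ be the supremum of $|C_j|$ over $x_l\in i_l+[0,1)^2$, $l=1,\dots,j$. We assume

$$\sup_{i_1}\sum_{i_2,\dots,i_j}c_j(i_1,\dots,i_j)<\infty\qquad\text{for }2\le j\le8.\tag{6}$$

In particular $g$ is bounded. No translation invariance is required beyond order two.

Condition (6) holds at every order for processes with bounded product densities and a finite range of dependence. The standard formulas for $C_j$ give it for Thomas processes. They also give it for log-Gaussian Cox and determinantal processes whose covariance or normalized kernel is dominated by a bounded, integrable, radially decreasing function. Independent thinning leaves $C_j$ unchanged.

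Let $b_h(u)=\int K_h(u,u')g(u')\,du'-g(u)$, $u\in\Lambda$, be the smoothing bias, and let $\|\cdot\|$ denote the $L^2$ norm. We call the bias *nondegenerate* if

$$\inf_{0<h\le H}\|b_h\|/h^2>0.\tag{7}$$

This is not a smoothness condition. Suppose that, inside $\Lambda$, $g$ is not almost everywhere equal to a harmonic function ($q=2$) or to an affine function of $|u|$ ($q=1$). Working in $\mathbb R^q$, choose a smooth test function $\varphi$ supported there with $\int g\Delta\varphi\ne0$. Moving the convolution onto $\varphi$ shows that $h^{-2}\int b_h\varphi$ has a nonzero limit as $h\to0$. By continuity in $h$, (7) then holds unless $b_h$ vanishes identically for some $h\le H$. For example, (7) holds for $q=2$ if $g$ is continuous on $\{|u|\le r+H\}$ and has its unique maximum or minimum there at the origin. It fails for the Poisson process.

Define the integrated squared error

$$R_n(h)=\int_\Lambda(\hat g_h-g)^2,$$

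and let $\bar R_n(h)$ be its expectation when $\hat\lambda=\lambda$.

*Theorem 1.* Assume (4)–(6). Put $\varepsilon_n=0$ if (7) holds, and $\varepsilon_n=a^{-4/5}\log a$ otherwise. There are random variables $W_n$, not depending on $h$, such that

$$\sup_{0<h\le H}\frac{|M_n(h)+W_n-\bar R_n(h)|+|R_n(h)-\bar R_n(h)|}{\bar R_n(h)+\varepsilon_n}\xrightarrow{P}0.\tag{8}$$

Consequently $\hat h$ exists with probability tending to one, and

$$R_n(\hat h)\le\{1+o_P(1)\}\inf_{0<h\le H}R_n(h)+o_P(\varepsilon_n).\tag{9}$$

Under (7), both $R_n(\hat h)/\inf_hR_n(h)$ and $R_n(\hat h)/\inf_h\bar R_n(h)$ tend to one in probability.

*Proof.* As in Hall (1983) and Stone (1984), we split the error into linear and degenerate quadratic terms. Their moments are computed by the classical cumulant expansion (Brillinger 1975; Heinrich and Klein 2011).

**Step 1: moment inequalities.** Let $\Lambda^+$ be the set of points within distance $H$ of $\Lambda$. For an ordered pair $e=(x,y)$ put $u_e=x-y$ and

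$$w(e)=\frac{1\{x,y\in D,\ u_e\in\Lambda^+\}}{\gamma(u_e)\lambda(x)\lambda(y)}.$$

Let $\Pi$ be the random measure with mass $w(e)$ at each ordered pair of distinct events, and let $\xi=\Pi-E\Pi$. Let $\mu$ be the image of $\Pi$ under $e\mapsto u_e$. By the Campbell formula, $E\mu(du)=g(u)\,du$ on $\Lambda^+$.

For bounded nonrandom functions $\phi$ and $\Phi$ define

$$L(\phi)=\int\phi\,d\xi,\qquad U(\Phi)=\iint\Phi\,d\xi\,d\xi-\sum_{e,e'\text{ share an event}}\Phi(e,e')w(e)w(e').$$

Define $Q(\Phi)$ like $U(\Phi)$, but subtract only the terms in which $e$ and $e'$ share both events. We claim that if $|\phi(e)|\le f(u_e)$ and $|\Phi(e,e')|\le F(u_e,u_{e'})$, then

$$EL(\phi)^2\le\frac{C\|f\|^2}{a},\qquad EL(\phi)^4\le\frac{C(\|f\|+a^{-1/2}\|f\|_\infty)^4}{a^2},\tag{10}$$

$$EU(\Phi)^2+EQ(\Phi)^2\le\frac{C\|F\|^2}{a^2}.\tag{11}$$

Each moment involves $p=2$ or $p=4$ pairs $e_1,\dots,e_p$, which we regard as edges. A *diagram* consists of an identification of some of the $2p$ endpoints, never the two ends of one edge, and a partition of the resulting vertices into blocks. For $U^2$, the edges $e_1,e_2$ may share no vertex, and likewise $e_3,e_4$. For $Q^2$ they may share at most one. The *value* of a diagram is the integral, over its vertices, of the test functions multiplied by

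$$\prod_{\rm edges}w\ \prod_{\rm vertices}\lambda\ \prod_{{\rm blocks}\ B}C_{|B|}.\tag{12}$$

Connect two vertices if they lie on a common edge or in a common block. Call an edge *isolated* if it is the only edge in its connected component.

Expand each $\xi$ as $\Pi-E\Pi$, and consider the term with $E\Pi$ in a set $J$ of positions. By the Campbell formula and $g=1+C_2$, its expectation is $(-1)^{|J|}$ times the total value of the diagrams in which every edge of $J$ is isolated. A diagram whose set of isolated edges is $I$ thus has total coefficient $\sum_{J\subset I}(-1)^{|J|}$, which is zero unless $I$ is empty. The surviving diagrams have $s\le p/2$ components.

In such a diagram choose one edge, or two edges with at most one common vertex. Use their lags as integration variables in place of one endpoint each; the Jacobian is one. With these lags fixed, the integral of the absolute value of (12) over the remaining variables is at most

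$$Ca^{s-p}.\tag{13}$$

To see this, split the integral according to the unit squares that contain the vertices. By (4) and (5), the integrand is at most $Ca^{-p}$ times a product of factors. There is a factor $c_{|B|}$ for each block and, for each edge, the indicator that the indices of its two squares are within distance $r+H+2$. Each factor has a bounded sum over its other indices when any one index is fixed.

In each component choose as root a vertex that is still an integration variable. Order the factors of the component so that the first contains the root and each later one shares a vertex with an earlier one. Summing in reverse order over the newly introduced vertices gives a constant. Integrating the root over $D$ gives a factor $a$. This proves (13).

For $U^2$ and $Q^2$, apply (13) with $p=4$ and $s\le2$, after using

$$2F(u_1,u_2)F(u_3,u_4)\le F(u_1,u_2)^2+F(u_3,u_4)^2.$$

This gives (11). The bound for $L^2$ follows in the same way with $p=2$ and $s=1$. For $L^4$, a diagram with two components factorizes into two diagrams for $L^2$. A connected diagram contributes at most $Ca^{-3}\int f^4\le Ca^{-3}\|f\|^2\|f\|_\infty^2$, because $\prod_if(u_i)\le\sum_if(u_i)^4$. This gives (10).

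**Step 2: properties of the kernel.** Set $K_h(u,\cdot)=0$ and $b_h(u)=0$ for $u\notin\Lambda$, and regard $K_h$ as an integral operator on $L^2(\Lambda^+)$. A dot denotes differentiation in $t=\log h$.

We have $|K_h|+|\dot K_h|\le Ch^{-q}$, and the integrals of $|K_h|+|\dot K_h|$ in either variable are bounded. Hence $K_h$, $\dot K_h$ and their adjoints are uniformly bounded on $L^2$ and on $L^\infty$. With $G_h=K_h^*K_h$, the $L^2$ norms of the kernels satisfy

$$\|K_h\|+\|\dot K_h\|+\|G_h\|+\|\dot G_h\|\le Ch^{-q/2}.\tag{14}$$

The functions $b_h$ and $\dot b_h$ are uniformly bounded. On $\Lambda$, $\dot b_h$ is the convolution in $\mathbb R^q$ of $g$ with a rescaling of $-qk(x)-x\cdot\nabla k(x)$, which has integral zero. Continuity of translation in $L^2$ therefore gives

$$\|b_h\|+\|\dot b_h\|\to0\qquad(h\to0).\tag{15}$$

Let $S_h$ be the set of points of $\Lambda^+$ within distance $h$ of $\partial\Lambda\cup\{0\}$. Then $E\mu(S_h)\le Ch$. Put $\kappa=\int k^2$. Let $d(u)=\kappa1_\Lambda(u)$ if $q=2$, and $d(u)=\kappa1_\Lambda(u)/(\pi|u|)$ if $q=1$. Direct integration, using the symmetry of $k$, gives

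$$G_h(u,u)+G_h(u,-u)=h^{-q}d(u)+\theta_h(u),\qquad|\theta_h|+|\dot\theta_h|\le Ch^{-q}1_{S_h}.\tag{16}$$

The statistics below integrate functions that are locally Lipschitz in $t$ against finite measures not depending on $t$. By Fubini's theorem, they may be differentiated under the integral for almost every $t$.

**Step 3: the estimated intensity.** By (5), it suffices to work on the event $|\hat\delta|\le Aa^{-1/2}$ for an arbitrary fixed $A$. Constants may depend on $A$. Replacing $\lambda$ by $\hat\lambda$ changes $w(e)$ into

$$\hat w(e)=w(e)\exp[-\hat\delta^{\mathsf T}\{z(x)+z(y)\}]=w(e)\sum_\alpha\hat\delta^\alpha p_\alpha(e).$$

Here $\alpha$ is a multi-index, the $p_\alpha$ are nonrandom, $p_0=1$, and $\sum_\alpha\|p_\alpha\|_\infty<\infty$. For functions of the lags, let $\hat L,\hat U,\hat Q$ be $L,U,Q$ with this exponential factor inserted for each pair. When $E\Pi$ is multiplied by the same factor, its image under $e\mapsto u_e$ has density $g+\eta$, where

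$$\eta=\sum_{\alpha\ne0}\hat\delta^\alpha g_\alpha,\qquad g_\alpha\text{ is nonrandom},\qquad\|g_\alpha\|_\infty\le C\|p_\alpha\|_\infty.$$

Each term $\hat L$, $\hat U$ or $\hat Q$ below, including those involving $\eta$, is thus a power series $\sum\hat\delta^\alpha X_\alpha(h)$ whose coefficients are covered by Step 1. For any seminorm $\mathcal S$ on functions of $h$,

$$\mathcal S\Big(\sum_\alpha\hat\delta^\alpha X_\alpha\Big)\le\sum_\alpha(Aa^{-1/2})^{|\alpha|}\mathcal S(X_\alpha).$$

By Minkowski's inequality, moments of such seminorms may be bounded as if $\hat\delta$ were nonrandom, with $\hat w\le Cw$ and $\|\eta\|_\infty\le Ca^{-1/2}$. All moment bounds for these terms are used in this coefficientwise sense.

**Step 4: decomposition.** Put $\beta_h=b_h+K_h\eta$. Expanding the square gives

$$R_n(h)=\|\beta_h\|^2+2\hat L(K_h^*\beta_h)+\hat Q(G_h)+\sum_e\hat w(e)^2\{h^{-q}d(u_e)+\theta_h(u_e)\}.\tag{17}$$

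The sum in (3) equals $\hat U(K_h)+\hat L\{K_h(g+\eta)\}+\langle g+\eta,\hat g_h\rangle$. Hence, with

$$W_n=2\sum_{e:\,u_e\in\Lambda}\hat w(e)g(u_e)-\int_\Lambda g^2,$$

we have

$$M_n(h)+W_n=R_n(h)-2\hat U(K_h)-2\hat L(\beta_h)-2\hat L(K_h^*\eta)-2\langle\eta,\beta_h\rangle.\tag{18}$$

For the cheaper criterion, $\hat Q$ replaces $\hat U$. When $\hat\delta=0$, taking expectations in (18) and using (11) recovers Guan's conclusion.

Define

$$v_h=\frac1{ah^q},\qquad\hat V=a\sum_e\hat w(e)^2d(u_e),\qquad V_n=aE\sum_ew(e)^2d(u_e),$$

and put $\rho_0(h)=\|b_h\|^2+V_nv_h$. By (4), (5) and $\int_\Lambda g>0$, we have $c\le V_n\le C$. By (10) and (5), $\hat V-V_n=O_P(a^{-1/2})$.

Both $R_n-\rho_0$ and $M_n+W_n-\rho_0$ are fixed linear combinations of terms of four types:

- (I) $\hat U(K_h)$, $\hat Q(K_h)$, $\hat Q(G_h)$, $\hat L(K_h\eta)$, $\hat L(K_h^*\eta)$, $\hat L(G_h\eta)$;
- (II) $\hat L(b_h)$, $\hat L(K_h^*b_h)$;
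- (III) $\langle b_h,K_h\eta\rangle$, $\|K_h\eta\|^2$, $\langle\eta,\beta_h\rangle$;
- (IV) $(\hat V-V_n)v_h$, $\sum_e\hat w(e)^2\theta_h(u_e)$.

Let $\rho(h)=\|b_h\|^2+v_h+\varepsilon_n$ and $m=\inf_h\rho(h)$. Since $v_h\ge c/(ah)$, we have $m\ge ca^{-4/5}$ in both cases of the theorem. Thus $am\to\infty$. Also $hv_h\le C(v_h/a)^{1/2}$, because $q\le2$. Taking expectations in (17) with $\hat\delta=0$, and using (11), (14) and (16), gives

$$|\bar R_n(h)-\rho_0(h)|\le C(v_h/a)^{1/2}+Chv_h\le C\rho(h)(am)^{-1/2}.\tag{19}$$

To prove (8), it remains to show that each of the terms (I)–(IV) is $o_P\{\rho(h)\}$ uniformly in $h$.

**Step 5: uniformity.** Let $X(t)$ be locally Lipschitz on $(-\infty,\log H]$. Applying the fundamental theorem of calculus to $|X|^p$ on unit intervals, and then Hölder's inequality, gives

$$E\sup_t|X|^p\le C\int\Big\{E|X|^p+(E|X|^p)^{1-1/p}(E|\dot X|^p)^{1/p}\Big\}\,dt,\qquad p=2,4.\tag{20}$$

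Since $\dot v_h=-qv_h$, $v_h\ge c/a$ and $\rho\ge(v_h+m)/2$, we also have

$$\int\frac{dt}{(a\rho)^2}\le C\int\frac{v_h\,dt}{a(v_h+m)^2}\le\frac C{am}.\tag{21}$$

By (10), (11) and (14), a term of type (I) and its derivative have second moments at most $Cv_h/a$. Let $X$ be the term divided by $v_h+m$. Then (20) and (21) give $E\sup X^2\le C/(am)\to0$.

For type (II), let $f=b_h$ or $f=K_h^*b_h$, and let $X=\hat L(f)/\rho$. The functions $f$ and $\dot f$ are uniformly bounded, and

$$\|f\|\le C\rho^{1/2},\qquad\|\dot f\|+\rho^{-1/2}|\dot\rho|\le C(\rho^{1/2}+\|\dot b_h\|).$$

As $\rho\ge c/a$, (10) yields

$$(EX^4)^{1/4}\le\frac C{(a\rho)^{1/2}},\qquad(E\dot X^4)^{1/4}\le\frac{C(\rho^{1/2}+\|\dot b_h\|)}{a^{1/2}\rho}.$$

By (20) and (21),

$$E\sup X^4\le\frac C{am}+CJ_n,\qquad J_n=a^{-2}\int\|\dot b_h\|\,\rho^{-5/2}\,dt.$$

Suppose that $\varepsilon_n>0$. The set of $t$ with $v_h\le\varepsilon_n$ has length $O(\log a)$, and $\int v_h^{-5/2}dt=O(\varepsilon_n^{-5/2})$ over its complement. Hence $J_n\le Ca^{-2}\varepsilon_n^{-5/2}\log a\to0$.

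Suppose instead that (7) holds. Then $\rho\ge c\{h^4+1/(ah)\}$, and the substitution $h=a^{-1/5}s$ gives

$$J_n\le C\int_0^{Ha^{1/5}}\|\dot b_{a^{-1/5}s}\|\,(s^4+s^{-1})^{-5/2}\,\frac{ds}s.$$

This tends to zero by (15) and dominated convergence.

The terms of type (III) are bounded by $C(a^{-1/2}\|b_h\|+a^{-1})\le C\rho(am)^{-1/2}$.

The first term of type (IV) is $O_P(a^{-1/2})v_h$. The second is bounded by $Cv_h\mu(S_h)$. For any fixed $h_1\le H$,

$$E\sup_h\frac{v_h\mu(S_h)}{\rho(h)}\le E\mu(S_{h_1})+\frac{E\mu(\Lambda^+)}{amh_1^q}\le Ch_1+o(1).$$

Letting $h_1\to0$ completes the proof of (8).

Finally, let $\omega$ be the supremum in (8). If $\omega<1$, the continuous functions $M_n$ and $R_n$ tend to infinity as $h\to0$, so both attain their minima. For every $h$, the inequality $M_n(\hat h)\le M_n(h)$ gives

$$R_n(\hat h)+\varepsilon_n\le\Big(\frac{1+\omega}{1-\omega}\Big)^2\{R_n(h)+\varepsilon_n\}.$$

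This proves (9). The last assertion follows from (8) and (9) with $\varepsilon_n=0$. □

When $g$ is smooth, the cost of selecting the bandwidth is at most of parametric order. Let $\tilde h$ minimize $R_n$ over $(0,H]$.

*Theorem 2.* Assume (4)–(7), and suppose that $g$ is twice continuously differentiable in a neighborhood of $\Lambda$. Then

$$\hat h/\tilde h-1=O_P\big(a^{-q/(8+2q)}\big),\qquad R_n(\hat h)-R_n(\tilde h)=O_P(a^{-1}).$$

The relative rate is $a^{-1/6}$ for the planar estimator and $a^{-1/10}$ for the isotropic one. The latter is the rate that Hall and Marron (1987) found for independent univariate data.

*Proof.* Put $f=\frac12(\int x_1^2k(x)\,dx)\,\Delta g$, where $\Delta g$ means the second radial derivative if $q=1$. Differentiating $b_h(u)=\int k(x)\{g(u+hx)-g(u)\}\,dx$ in $\mathbb R^q$ shows that, as $h\to0$,

$$h^{-2}(b_h,\dot b_h,\ddot b_h)\to(f,2f,4f)\quad\text{uniformly on }\Lambda.$$

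By (7), $B=\int_\Lambda f^2>0$. Let $h_n=\{qV_n/(4Ba)\}^{1/(4+q)}$. Then $m\asymp h_n^4\asymp a^{-4/(4+q)}$, and

$$\rho_0(sh_n)/h_n^4\to B(s^4+4s^{-q}/q)$$

locally uniformly in $s>0$. The limit has its only minimum at $s=1$, and $\rho_0(h)\ge c(h^4+v_h)$ for all $h\le H$. Hence a minimizer $h_0$ of $\rho_0$ satisfies $h_0/h_n\to1$. By (8) and (19), $\hat h/h_n$ and $\tilde h/h_n$ tend to one in probability.

Regard all functions as functions of $t$. Put $t_0=\log h_0$ and $I=[t_0-1,t_0+1]$. On $I$,

$$\ddot\rho_0=\{16B+o(1)\}h^4+q^2V_nv_h\asymp m.$$

With $\tau=(am)^{-1/2}$ and $y=|t-t_0|/\tau$, it follows that

$$cy^2/a\le\rho_0(t)-\rho_0(t_0)\le Cy^2/a\qquad(t\in I).\tag{22}$$

Let $Z$ be either $R_n-\rho_0$ or $M_n+W_n-\rho_0$. We bound the derivatives of its terms on $I$.

- For types (I) and (II), the derivatives have second moments at most $Cm/a$, by (10), (11) and $\|b_h\|+\|\dot b_h\|\le Cm^{1/2}$.
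- For type (III), they are bounded by $C(m/a)^{1/2}$.
- For type (IV), (16) shows that their supremum is $O_P(ma^{-1/2}+mh_n)=O_P\{(m/a)^{1/2}\}$.

The weight $\tau(\tau+|t-t_0|)^{-2}$ has integral at most two. Therefore

$$\Gamma^2:=\frac am\int_I\frac{\tau\dot Z(t)^2}{(\tau+|t-t_0|)^2}\,dt=O_P(1).$$

By the Cauchy–Schwarz inequality,

$$|Z(t)-Z(t_0)|\le\Gamma a^{-1}(1+y)^{3/2}\qquad(t\in I).\tag{23}$$

By (22) and (23), a minimizer of $\rho_0+Z$ that lies in $I$ satisfies $cy^2\le\Gamma(1+y)^{3/2}$. Thus $y=O_P(1)$ at both $\log\hat h$ and $\log\tilde h$. Since $\tau\asymp a^{-q/(8+2q)}$, this is the first assertion. Applying (22) and (23) with $Z=R_n-\rho_0$ at these two points gives the second. □

# 3. A COUNTEREXAMPLE AT ORDER SEVEN

In this section $q=2$, $\hat\lambda=\lambda$, and $D_n$ is the disc of radius $n$ centered at the origin. We also assume that $k$ attains its maximum at zero. Sequences with limited independence are a familiar source of counterexamples to limit theorems (e.g., Janson 1988). We use one to make interpoint lags nearly coincide in a way that no product density of order seven or less can detect.

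### 3.1 Construction

Let $\ell=r/4$ and $\mathbb T=[0,\ell)^2$. Take a stationary Matérn hard-core process of the first type with hard-core distance $2r+H$. List its points, the *parents*, as $Y_1,Y_2,\dots$ in order of distance from the origin. Let $X_i$ be independent and uniform on $\mathbb T$, and let $V_i\in\mathbb T$ be marks. The three sequences are independent of one another. The events are the offspring

$$Y_i+X_i\quad\text{and}\quad Y_i+\{(X_i+V_i)\bmod\ell\},\qquad i\ge1.$$

Only siblings can be within distance $r+H$ of each other.

Call the process $N^\circ$ when the marks are independent and uniform. It is stationary, with bounded product densities and a finite range of dependence, so it satisfies (6) at every order. For $|u|\le r+H$, its PCF is proportional to $(\ell-|u_1|)_+(\ell-|u_2|)_+$. Hence (7) holds.

To define $N$, fix a perfect square $T\ge1$. Divide the indices into consecutive blocks of sizes $\nu_j=4^{3^j}$, $j\ge1$, and treat the blocks independently. For a block of size $\nu$, divide $\mathbb T$ into $T\nu$ equal square cells and put

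$$p=\frac{(\nu-1)(\nu-2)}{63\cdot62\,(T\nu)^2},\qquad p'=\frac{\nu-1}{T\nu}-63p.$$

These numbers are nonnegative, and their sum is less than one. With probability $p$, partition the block uniformly at random into groups of size 64. With probability $p'$, partition it uniformly into groups of size two. Otherwise use singletons. Assign distinct cells to the groups, uniformly at random. Given the cells, draw each $V_i$ independently and uniformly from the cell of its group.

Two given indices of the block share a cell with probability $(63p+p')/(\nu-1)=(T\nu)^{-1}$. Three share a cell with probability $(T\nu)^{-2}$. By exchangeability, these two numbers determine the law of the pattern of coincidences among three indices. That law is the same as for independent uniform cells. Given the pattern, the distinct cells are uniformly distributed in both models. Thus any three marks are independent and uniform on $\mathbb T$.

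Among any seven events, at most three parents contribute both offspring. If a parent contributes only one, then given all parents and marks, that event is uniform on $Y_i+\mathbb T$ and independent of the others. So $N$ and $N^\circ$ have the same product densities up to order seven.

### 3.2 Result

*Theorem 3.* The process $N$ satisfies (4), (5), (7) and, for $2\le j\le7$, condition (6). Its product densities up to order seven are translation invariant, and $\inf_h\bar R_n(h)\to0$. Nevertheless, for every $A>0$, if $T$ is large enough then

$$\limsup_{n\to\infty}P\{R_n(\hat h)\ge A\}>0.$$

In particular, the assumptions of Theorem 1 of Guan (2007), which $N$ satisfies, do not imply consistency of the cross-validated estimator.

*Proof.* The conditions were verified above. The function $\bar R_n$ depends only on product densities up to order four, so it is the same for $N$ and $N^\circ$. Its infimum tends to zero by (15) and (19). A minimizer $\hat h$ exists almost surely: the lags are distinct, so $M_n(h)\to\infty$ as $h\to0$ whenever a sibling pair is observed, and $M_n=0$ otherwise.

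Below, $c$ and $C$ do not depend on $T$. Limits are taken as $j\to\infty$ with $T$ fixed.

Write $\nu=\nu_j$, and choose $n=n(j)$ so that the expected number of parents in $D_n$ is $\{1/2+o(1)\}\nu$. Let $\nu'$ be the number of parents of block $j$ with both offspring in $D_n$. By the law of large numbers for the parents, with probability tending to one $\nu'\ge\nu/3$ and no later block has offspring in $D_n$. Every sibling pair in $D_n$ has weight $w_0\{1+o(1)\}$, uniformly, where $w_0=1/(\lambda^2a)\asymp1/\nu$.

Condition on the event that block $j$ has groups of size 64. This event is independent of the parents, and its probability tends to $1/(3906\,T^2)$. Choose $\zeta\ge1$ such that $k(x)\ge3k(0)/4$ for $|x|\le1/\zeta$. Let $h$ be $\zeta$ times the diameter of a cell, so that $h^2\asymp1/(T\nu)$. We bound $M_n(h)$ from above, using

$$0\le G_h(u,u')\le k(0)h^{-2}1\{|u-u'|\le2h\}.\tag{24}$$

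The two ordered pairs from parent $i$ have lags $\pm(V_i-\ell\iota_i)$, where $\iota_i\in\{0,1\}^2$. Classify the $\nu'$ parents by their group and by $\iota_i$. There are at most $\nu/16$ classes. Call $(e,e')$ *tied* if the two parents are in the same class and the signs agree. By the Cauchy–Schwarz inequality, the number $\mathcal N$ of tied couples satisfies

$$10\nu'\le32\nu'^2/\nu\le\mathcal N\le128\nu'.$$

Exactly $2\nu'$ tied couples have $e=e'$, and the others have no common event. Tied lags differ by at most $h/\zeta$. For large $j$, the tied couples therefore contribute to $M_n(h)$ at most

$$\frac{w_0^2k(0)}{h^2}\Big[\{1+o(1)\}\mathcal N-\{\tfrac32-o(1)\}(\mathcal N-2\nu')\Big]\le-\frac{w_0^2k(0)\nu'}{h^2}\le-cT.$$

Next consider an untied couple from parents $i,i'$ of block $j$. The probability that its lags are within $2h$ is at most $Ch^2$, as the following three cases show.

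- If the groups differ, $V_{i'}$ must be within $2h$ of $\pm V_i$ modulo $\ell$. Given $V_i$, the density of $V_{i'}$ is at most $2\ell^{-2}$.
- If the group is the same and the signs differ, $2V_i$ must be within $3h$ of zero modulo $\ell$, and $V_i$ is uniform.
- If the group and signs agree but $\iota_i\ne\iota_{i'}$, the lags differ by at least $\ell-h$, which exceeds $2h$ for large $j$.

By (24), the untied couples contribute at most $Cw_0^2h^{-2}\nu^2h^2\le C$ to $\|\hat g_h\|^2$ in conditional expectation. Their contribution to the subtracted sum in (3) is nonnegative.

The earlier blocks contain $O(\nu^{1/3})$ parents. They add to $\hat g_h$ a function of norm $O(\nu^{1/3}w_0/h)=o(1)$, while the part coming from block $j$ has norm $O_P(1)$ by the bounds above. They too can only increase the subtracted sum. By Markov's inequality, for large $j$ and with conditional probability at least $1/2$,

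$$M_n(\hat h)\le M_n(h)\le-cT+C.\tag{25}$$

It remains to show that a very negative criterion forces a large error. Now let $h\in(0,H]$ be arbitrary. Tile the plane by squares $S$ of diameter $\vartheta h$, where $\vartheta=\min\{1/\zeta,\,r/(2H)\}$. All sibling lags have length less than $r/2$, so every square with $\mu(S)>0$ lies in $\Lambda$. On such a square, $\hat g_h\ge\frac34k(0)h^{-2}\mu(S)$. Hence

$$\|\hat g_h\|^2\ge ch^{-2}\sum_S\mu(S)^2.$$

Each square is within distance $h$ of a bounded number of others. The sum in (3) is therefore at most $Ch^{-2}\sum_S\mu(S)^2$. Thus $M_n(h)\ge-C\|\hat g_h\|^2$ for every $h\in(0,H]$.

Together with (25), this gives $\|\hat g_{\hat h}\|^2\ge cT-C$. Since $g$ does not depend on $T$, the triangle inequality gives $R_n(\hat h)\ge A$ once $T$ is large. Along $n=n(j)$, the probability of this event has lower limit at least $1/(7812\,T^2)$. □
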